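# Matching Algorithmic and Low-Degree Bounds for Tensor Completion using Weak or Partial Subspace Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng showed that a low Tucker-rank tensor can be completed from nearly linearly many entries, given an accurate estimate of one entire factor subspace. We determine how far this requirement can be relaxed for $d\times d\times d$ tensors of bounded rank, incoherence and condition number. To a tensor and an arbitrary side subspace of bounded dimension we attach a number $\psi\in[0,1]$. It measures how far the tensor is from having an orthogonal summand that the subspace misses.

A polynomial-time algorithm completes the tensor from $\widetilde O(\sigma^2d/\max\{\psi,d^{-1/2}\})$ uniformly sampled entries, where $\sigma\ge1$ bounds the noise relative to a typical entry. For every tensor and side subspace, this is optimal up to logarithms for estimators of polylogarithmic degree. The lower bound uses Gaussian noise and the worst case over incoherent rotations of the pair. In the same worst-case sense, under the noisy 3-XOR conjecture and with $\sigma$ a large multiple of $\sqrt{\log d}$, polynomial-time completion from $d^{1+o(1)}$ entries is possible if and only if $\psi\ge d^{-o(1)}$.

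## 1 Introduction

A $d\times d\times d$ tensor of bounded Tucker rank has $O(d)$ degrees of freedom. General polynomial-time guarantees for its noisy completion require $\widetilde O(d^{3/2})$ uniformly sampled entries [4, 5], and there is conditional evidence that this exponent cannot be lowered [2, 3].

Side information can remove the gap. Yu and Xi [6] use one weight vector for each mode. In their main result, for orthogonal CP tensors, each vector must correlate with every factor of its mode. Li and Ng [1] treat Tucker tensors with side information on a single mode. They need $O(d\log d)$ entries, provided that the whole factor subspace of that mode is known to within a small constant distance. Yang and Ma [7] study inexact subspaces for matrices.

Related effects are known for fully observed rank-one tensors in Gaussian noise. Montanari and Richard [8] analyze power iteration and message passing started from a correlated vector. Tabanelli et al. [9] find the message-passing threshold when a side matrix shares a factor with the tensor.

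The completion results above give sufficient conditions. They do not decide what happens when the side subspace misses some factors, or when its correlation with them vanishes as $d$ grows.

### 1.1 Our Contributions

We give an answer for each instance, in terms of the *coupling number* $\psi$ defined in (2) below. For bounded rank, incoherence and condition number, and noise level $\sigma\ge1$, the relevant sample size is

$$n^*=\frac{\sigma^2d}{\psi\vee d^{-1/2}}.$$

- Theorem 1 attains $\widetilde O(n^*)$ in polynomial time.
- Theorem 2 shows that estimators of degree $D$ need $\Omega(n^*/D^3)$ samples. It holds for every instance, in the worst case over its incoherent rotations.
- Theorem 3 covers all polynomial-time estimators, under the noisy 3-XOR conjecture and with $\sigma$ of order $\sqrt{\log d}$. Its bound is weaker at intermediate values of $\psi$, but it identifies exactly when nearly linear sample size is possible.

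| Work | Side information | Sufficient sample size |
|---|---|---|
| [5] | None | $\widetilde O(d^{3/2})$ |
| [6], main result | A vector per mode, correlated with all orthogonal CP factors | $d^{1+\gamma}$, any $\gamma>0$ |
| [1] | An accurate estimate of one entire subspace | $O(d\log d)$ |
| This paper | Any subspace of bounded dimension on one mode | $\widetilde O(d/(\psi\vee d^{-1/2}))$ |

*Table 1. Balanced dimensions, with rank, incoherence, condition number and noise level fixed.*

The accuracy condition of [1] forces $\psi=1$, and much less is enough. If a fixed core has no orthogonal direct-sum decomposition, one vector with any fixed nonzero overlap gives the order $d\log d$. The formula also shows that adding an unknown component to a tensor can lower the threshold from $d^{3/2}$ to $d^{5/4}$.

Our algorithm grows subspaces by contraction, as tensor Krylov methods do [10, 11]. Learning directions in sequence also underlies the leap complexity of [12]. The added step is to reuse contraction residuals that lie *below* the noise level as new side information. Theorem 2 uses the cumulant method of Schramm and Wein [13], in a dual form similar to [14]. Theorem 3 extends the XOR connection of [2] to instances whose side information is informative.

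### 1.2 Organization of the Paper

Section 2 fixes notation. Section 3 defines the model, the coupling number and the algorithm. Section 4 contains the theorems and examples. The proofs are in the appendices.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\widetilde O$ hides powers of $\log d$. Constants $C,c$ are absolute unless stated otherwise.

For a tensor $\mathcal T$, we denote the $j$th unfolding by $\mathcal M_j(\mathcal T)$, the mode product by $\times_j$, and the trilinear form by $\mathcal T(u,v,w)$. For distinct modes $j,k$, the matrix $\mathcal T_{jk}(x)$ is obtained by contracting mode $j$ with $x$, and its rows are indexed by mode $k$. The standard basis tensors are $\mathcal E_\omega$.

## 3 Problem Formulation

An *instance* is a pair $(\mathcal T,U_s)$. The tensor $\mathcal T\in\mathbb R^{d\times d\times d}$ has $\|\mathcal T\|_F=1$ and Tucker ranks at most $r\le d/3$. Its orthonormal factor matrices are $U_1,U_2,U_3$. The side information $U_s$ is a fixed matrix with at most $r$ orthonormal columns, attached to mode 1.

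Let $\lambda_{\min}$ be the smallest nonzero singular value of the three unfoldings, and put $\kappa=1/\lambda_{\min}$. This is within a factor $\sqrt r$ of the usual condition number. The instance is *$\mu$-incoherent*, with $\mu\ge1$, if all rows of $U_1,U_2,U_3$ have norm at most $\sqrt{\mu r/d}$.

We observe $U_s$ and

$$y_i=d^{3/2}[\mathcal T]_{\omega_i}+\xi_i,\qquad i=1,\dots,n,\tag{1}$$

together with the positions $\omega_i$, which are independent and uniform in $[d]^3$. The signal in (1) has mean square one.

A *copy* of an instance is a pair $(\mathcal T\times_1O_1\times_2O_2\times_3O_3,\ O_1U_s)$ with orthogonal matrices $O_j$. Copies have the same core and the same overlaps with the side subspace. Our lower bounds hold even if the estimator is told these quantities.

### 3.1 The Coupling Number

A *split* is a triple $P=(P_1,P_2,P_3)$ of orthogonal projections with $P_1U_s=0$. We call their ranges *hidden*. For $S\subseteq\{1,2,3\}$, obtain the block $\mathcal T^S$ by applying $P_j$ in the modes $j\in S$ and $I-P_j$ in the other modes. The eight blocks are orthogonal and sum to $\mathcal T$. Put $\mathcal T^{[k]}=\sum_{|S|=k}\mathcal T^S$.

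A split is *admissible* if $\|\mathcal T^{[3]}\|_F\ge\lambda_{\min}/2$. Define

$$\psi=1\wedge\min_{P\text{ admissible}}\Big(\|\mathcal T^{[1]}\|_F+\|\mathcal T^{[2]}\|_F^2\Big),\tag{2}$$

with $\psi=1$ if no admissible split exists. We call the quantity in parentheses the *cost* of $P$. The minimum is attained by compactness. The number $\psi$ is the same for all copies, and it does not change when the instance is embedded in a larger dimension (Appendix A).

### 3.2 Algorithm

Given an accuracy parameter $\varepsilon\in(0,1)$, set

$$J=\lceil 2r+r\log_2(1+\varepsilon^{-2})\rceil,\qquad \tau=\frac2\varepsilon\sqrt{\frac{\mu r}{d}}.$$

Let $\bar x$ denote the vector $x$ with its entries clipped to $[-\tau,\tau]$. Divide the sample into $6J$ batches of size $m=\lfloor n/(6J)\rfloor$. Each batch gives an unbiased estimate $\mathcal Y=m^{-1}d^{3/2}\sum_i y_i\mathcal E_{\omega_i}$ of $\mathcal T$.

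**Algorithm 1 (Subspace growth).**

1. From two batches $\mathcal Y,\mathcal Y'$, form $G=\mathcal M_1(\mathcal Y)\mathcal M_1(\mathcal Y')^\top$. Let $A_1$ be the span of $U_s$ and the top $r$ left singular vectors of $G$. Let $A_2=A_3=\{0\}$.
2. Start a round with two fresh batches $\mathcal Y,\mathcal Y'$. Let $B_j$ be an orthonormal basis of $A_j$, and let $Q_j$ be the projection onto $A_j^\perp$.
3. The *probes* of mode 3 are the vectors of $B_3$ and the normalizations of the nonzero residuals
$$g=Q_3\mathcal Y(\bar u,\bar v,\cdot),\qquad u\in B_1,\ v\in B_2.$$
Define the probes of modes 1 and 2 in the same way.
4. If $\|Q_k\mathcal Y'_{jk}(\bar x)\|>3\varepsilon$ for some probe $x$ of mode $j$ and some $k\ne j$, add the top left singular vector of one such matrix to $A_k$ and return to step 2.
5. Otherwise output
$$\widehat{\mathcal T}=\sum_{u\in B_1}u\otimes\big[(I-Q_2)\,\mathcal Y'_{12}(\bar u)\,(I-Q_3)\big].$$

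If the batches run out, output zero. Step 1 is a version of the usual unfolding estimator [4, 5]. It is needed only at the $d^{3/2}$ end of the range.

***Discussion of the two exponents in (2).*** Contractions are estimated to accuracy $\varepsilon\approx\sigma\sqrt{d/n}$. A block with two hidden modes contracts to a matrix, which is detected once its size exceeds $\varepsilon$.

A block with one hidden mode and size $t\ll\varepsilon$ contracts to a vector dominated by noise. After normalization, this vector still has correlation about $t/\varepsilon$ with a hidden direction. As a probe it succeeds once $t/\varepsilon\gg\varepsilon$. Thus both terms of (2) are compared with $\varepsilon^2$.

## 4 Theoretical Guarantees

**Assumption 1.** The $\xi_i$ are i.i.d., independent of the positions, and satisfy $\mathbb Ee^{t\xi_i}\le e^{t^2\sigma^2/2}$ for all real $t$.

Put $b=\sigma+(\mu r)^{3/2}$.

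**Theorem 1.** There is an absolute constant $C$ such that the following holds with $\Lambda=(C\kappa J)^C$. Suppose that Assumption 1 holds, the instance is $\mu$-incoherent, and $\Lambda(\varepsilon^2+d^{-1/2})<1$. Assume:

1. *Sample size:* $n\ge CJb^2\varepsilon^{-2}d\log d$.
2. *Coupling:* either $\psi>\Lambda(\varepsilon^2+d^{-1/2})$, or $n\ge\Lambda b^2d^{3/2}\log d$.

Then, with probability at least $1-d^{-10}$, the output of Algorithm 1 satisfies
$$\|\widehat{\mathcal T}-\mathcal T\|_F\le\Lambda\varepsilon.$$

***Resulting sample size.*** Fix $r,\mu,\kappa$ and let $\sigma\ge1$. Take $\varepsilon^2=(\psi\vee d^{-1/2})/\log^{C'}d$ with $C'$ large. Then $\Lambda$ is polylogarithmic and $\Lambda\varepsilon\to0$.

If $\psi>2\Lambda d^{-1/2}$, the first coupling alternative holds. Otherwise the second holds with $n=\widetilde O(n^*)$. So $\widetilde O(n^*)$ samples give vanishing error in both cases. One can set $\varepsilon$ from $n$ through condition 1, without knowing $\psi$. For fixed $\psi>0$ and a fixed target error, a constant $\varepsilon$ gives $n=O(\sigma^2d\log d)$.

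### 4.1 Lower Bounds

An estimator has *degree $D$* if each of its entries is a sum of functions that each involve at most $D$ of the values $y_i$. These functions may be nonlinear, and may depend arbitrarily on $U_s$ and on all positions. This is the notion of coordinate degree in [15], and it includes all polynomials of degree $D$.

**Theorem 2.** For each $r$ there is $c_r>0$ with the following property. Take any instance, i.i.d. $N(0,\sigma^2)$ noise with $\sigma\ge1$, and any $D\ge1$. If
$$n\le \frac{c_r\,\sigma^2d}{D^3(\psi\vee d^{-1/2})},$$
then every estimator of degree $D$ has expected squared Frobenius error at least $\lambda_{\min}^2/8$ on some 6-incoherent copy of the instance.

For unrestricted polynomial-time estimators we use the following conjecture; see [2, 3].

**Assumption 2 (noisy 3-XOR).** There is $\theta_0\in(0,1)$ such that the following holds for every $\gamma>0$. Draw $N^{3/2-\gamma}$ independent uniform triples $(i,j,k)\in[N]^3$. In the planted model, label them with independent signs of mean $\theta_0x_ix_jx_k$, for a uniform $x\in\{\pm1\}^N$. In the null model, label them with uniform signs. Then polynomial-size circuits distinguish the two models with advantage $o(1)$.

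**Theorem 3.** Suppose that Assumption 2 holds, and fix $r$ and $\gamma>0$. Take any sequence of instances with $d\to\infty$ and $\psi<1$. Assume:

1. *Noise:* the $\xi_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma=C_1\sqrt{\log d}$, where $C_1$ is large in terms of $r,\theta_0$.
2. *Sample size:* $n\le d^{1-\gamma}/\sqrt{\psi\vee d^{-1}}$.

Then no polynomial-time estimator attains Frobenius error at most $\lambda_{\min}/8$ with probability at least $2/3$ on every 6-incoherent copy.

Combining Theorems 1 and 3 gives a necessary and sufficient condition.

**Corollary 1.** Suppose that Assumption 2 holds, the rank and $\kappa$ are bounded, and the noise is as in Theorem 3. Polynomial-time completion with vanishing error, on all 6-incoherent copies, is possible from $d^{1+o(1)}$ entries if and only if $\psi\ge d^{-o(1)}$. If $\psi\le d^{-1}$, the optimal sample exponent is $3/2$.

***Scope.*** At intermediate $\psi$, the matching lower bound is proved only for low-degree estimators. We do not show that Algorithm 1 itself has low degree. We claim no lower bound for $\sigma<1$, and we do not optimize the powers of $r$ and $\kappa$. Unlike [1], we treat only balanced dimensions.

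### 4.2 Examples

The following claims are proved in Appendix A. The accuracy condition of [1] implies $\psi=1$. At the other extreme, $\psi=0$ exactly when $\mathcal T=\mathcal K+\mathcal H$, where:

- $\mathcal H\ne0$, while $\mathcal K$ may vanish;
- the factor spaces of $\mathcal K$ and $\mathcal H$ are orthogonal in all three modes;
- the first factor space of $\mathcal H$ is orthogonal to $U_s$.

In particular, if $\mathcal T$ is not an orthogonal direct sum of two nonzero tensors, then $U_s^\top U_1\ne0$ already implies $\psi>0$.

*Example 1: Rank one.* Let $\mathcal T=u\otimes v\otimes w$ with unit factors, and let $\rho=\|U_s^\top u\|$. Then $\psi\asymp\rho^2$, so
$$n^*\asymp\sigma^2\min\{d/\rho^2,\ d^{3/2}\}.$$
The first term agrees with the heuristic for power iteration in [8]. For a single side vector, the subspace distance of [1] is $\delta=\sqrt{2-2\rho^2}$. Hence every fixed $\delta<\sqrt2$ permits nearly linear sample size.

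*Example 2: CP tensors.* Let $\mathcal T=\sum_a u_a\otimes v_a\otimes w_a$, with linearly independent factors in each mode. Join two terms if they are non-orthogonal in at least one mode. Then $\psi>0$ if and only if every connected component contains a term with $U_s^\top u_a\ne0$.

*Example 3: An unknown component can help.* Let
$$\mathcal T=\frac{f_1\otimes f_2\otimes f_3+h_1\otimes h_2\otimes h_3}{\sqrt2},\qquad U_s=\alpha f_1+\rho h_1+\zeta w.$$
All vectors are unit, $f_j\perp h_j$, and $w\perp f_1,h_1$. Assume $\alpha\ge1/2\ge\rho>0$ and $\zeta\ge0$. Then
$$n^*\asymp\sigma^2d\,\min\Big\{\frac1\rho+\frac{\zeta^2}{\rho^2},\ \sqrt d\Big\}.$$
For $\sigma=1$, $\zeta=0$ and $\rho=d^{-1/4}$, this is $d^{5/4}$. By Example 1, the second term alone has $n^*\asymp d^{3/2}$ with the same side vector.

## References

[1] J. Li and M. K. Ng. Tensor completion using subspace information. arXiv:2609.24501, 2026.

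[2] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.

[3] K. Bangachev, G. Bresler, S. Tiegel and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.

[4] A. Montanari and N. Sun. Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.*, 2018.

[5] D. Xia, M. Yuan and C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. *Ann. Statist.*, 2021.

[6] C. L. Yu and X. Xi. Tensor completion with nearly linear samples given weak side information. *POMACS*, 2022.

[7] Y. Yang and C. Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189, 2026.

[8] A. Montanari and E. Richard. A statistical model for tensor PCA. arXiv:1411.1076.

[9] H. Tabanelli, P. Mergny, L. Zdeborová and F. Krzakala. Computational thresholds in multi-modal learning via the spiked matrix-tensor model. arXiv:2506.02664.

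[10] B. Savas and L. Eldén. Krylov-type methods for tensor computations I. *Linear Algebra Appl.*, 2013.

[11] S. Goreinov, I. Oseledets and D. Savostyanov. Wedderburn rank reduction and Krylov subspace method for tensor approximation. Part 1: Tucker case. *SIAM J. Sci. Comput.*, 2012.

[12] E. Abbe, E. Boix-Adserà and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.

[13] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[14] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. STOC, 2025.

[15] D. Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.

[16] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.

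[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

# Appendices

## A Derivation of Bounds for $\psi$

***Invariance.*** Splits can be rotated along with the instance, so all copies have the same $\psi$. Given a split, let $E_j$ be spanned by the columns of $P_jU_j$ and $(I-P_j)U_j$, together with those of $U_s$ when $j=1$. This space is $P_j$-invariant and has dimension at most $3r$. Only the restrictions of $P_j$ to $E_j$ matter, so enlarging the dimension beyond $3r$ does not change $\psi$.

***The two extremes.*** In [1], $U_s$ and $U_1$ have equally many columns, and
$$\delta=\|U_sU_s^\top-U_1U_1^\top\|_F\le\tfrac12(\lambda_{\min}/\lambda_{\max})^2,$$
where $\lambda_{\max}=\max_j\|\mathcal M_j(\mathcal T)\|$. Every split then satisfies
$$\|\mathcal T^{[3]}\|_F\le\lambda_{\max}\|P_1U_1\|_F\le\lambda_{\max}\delta/\sqrt2<\lambda_{\min}/2.$$
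Hence $\psi=1$.

An admissible split of cost zero gives the stated decomposition, with $\mathcal K=\mathcal T^{[0]}$ and $\mathcal H=\mathcal T^{[3]}$. Conversely, given the decomposition, project onto the factor spaces of $\mathcal H$. This split has cost zero. It is admissible because the nonzero singular values of $\mathcal M_1(\mathcal H)$ are among those of $\mathcal M_1(\mathcal T)$.

***Example 1.*** An admissible split has $\|P_2v\|\|P_3w\|\ge1/2$ and $\|(I-P_1)u\|\ge\rho$. Its cost is therefore at least $\rho^2/4$. If $\rho^2\le3/4$, the split $(I-U_sU_s^\top,I,I)$ is admissible and has cost $\rho^2$. Otherwise use $\psi\le1$.

***Example 2.*** For a split of cost zero, the three tensors $\mathcal T\times_jP_j$ coincide. Linear independence of the $w_a$ gives $P_1u_a\otimes v_a=u_a\otimes P_2v_a$, and similarly for the other pairs of modes. So $u_a,v_a,w_a$ are eigenvectors of the respective projections, with a common eigenvalue 0 or 1.

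The terms with eigenvalue 1 form a union of connected components, and they satisfy $U_s^\top u_a=0$. Admissibility makes this union nonempty. Conversely, any such component can serve as $\mathcal H$.

***Example 3.*** We show that $\psi\asymp\min\{\rho,\rho^2/\zeta^2\}$. For the upper bound, take $P_j=h_jh_j^\top$ for $j=2,3$. Letting $P_1$ project onto $\alpha h_1-\rho f_1$ gives cost $O(\rho)$. If $\zeta\ge\rho$, letting it project onto $\zeta h_1-\rho w$ gives cost $O(\rho^2/\zeta^2)$. Both splits are admissible.

For the lower bound, take an admissible split of cost $t$, and put
$$a=\max_j\|P_jf_j\|,\qquad a'=\max_j\|(I-P_j)h_j\|.$$
Since $\alpha\ge1/2$, we have $\|P_1f_1\|^2\le3/4$. Under this constraint, Example 2 shows that $t=0$ forces $a=a'=0$. All these quantities are continuous functions of the $2\times2$ matrices $U_j^\top P_jU_j$. By compactness there is an absolute $t_0>0$ such that $t\le t_0$ implies $a,a'\le1/10$. We may assume $t\le t_0$.

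The blocks with one and two hidden modes give
$$a(1-a^2)\le\sqrt2\,t+a'^2,\qquad a'(1-a'^2)\le\sqrt{2t}+a^2.$$
Hence $a\le Ct$ and $a'\le C\sqrt t$. Expanding $\langle U_s,P_1h_1\rangle=0$ yields
$$0.99\rho\le a+\zeta a'\le C(t+\zeta\sqrt t),$$
which proves the claim.

## B Proofs

Lemmas 1–3 are in Appendix C.

### B.1 Proof of Theorem 1

Write $\lambda=\lambda_{\min}$. In this proof, $\lesssim$ hides an absolute constant times a fixed power of $\kappa J$. Note that $r\le J$.

Each round uses fresh batches, and its probes are independent of $\mathcal Y'$. By Lemma 2, we may assume that in every round:

- **(E1)** $\|\mathcal Y'_{jk}(\bar x)-\mathcal T_{jk}(x)\|\le\varepsilon$ for all probes $x$ of mode $j$. The same holds for $\mathcal Y$ and $x\in B_j$.
- **(E2)** $|(\mathcal Y-\mathcal T)(\bar u,\bar v,w)|\le d^{-1/2}$ for $u\in B_1$, $v\in B_2$, and $w$ in a basis of left singular vectors of $\mathcal M_3(\mathcal T\times_1Q_1\times_2Q_2\times_3Q_3)$. The same holds with the modes permuted.

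The singular bases in (E2) are fixed before the round's batches are drawn. There are at most $3d+1$ rounds and $O(d^3)$ events per round. The total failure probability, including that of Lemma 3, is at most $d^{-10}$.

*Step 1: the number of rounds.* Consider $W=U_k^\top Q_kU_k+\varepsilon^2I$ when step 4 enlarges $A_k$. Let $v$ be the top right singular vector of the selected matrix. Write $\mathcal T_{jk}(x)v=U_ka$, so that $\|a\|\le1$.

By (E1), $\|Q_kU_ka\|$ exceeds $2\varepsilon$ before the update. The updated $Q_k$ annihilates $\mathcal Y'_{jk}(\bar x)v$, so this norm is at most $\varepsilon$ afterwards. Thus $a^\top Wa$ falls from above $4\varepsilon^2$ to at most $2\varepsilon^2$. Since $W$ decreases in the semidefinite order, its determinant at least halves.

The eigenvalues of $W$ lie in $[\varepsilon^2,1+\varepsilon^2]$. Each mode is therefore enlarged at most $J-2r$ times. Hence $\dim A_j\le J$, and the batches do not run out.

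*Step 2: the last round.* From now on consider the last round. Every probe $x$ of mode $j$ satisfies
$$\|Q_k\mathcal T_{jk}(x)\|\le4\varepsilon\qquad(k\ne j).\tag{3}$$
These matrices have rank at most $r$. Summing over $x\in B_j$ gives
$$\|\mathcal T\times_j(I-Q_j)\times_kQ_k\|_F\le4\sqrt{rJ}\,\varepsilon.$$

Let $\mathcal K$ and $\mathcal H$ be the blocks of the split $Q$ with zero and three hidden modes. The pairs $(j,k)=(1,2),(2,3),(3,1)$ cover each of the other six blocks once. Therefore
$$\|\mathcal T-\mathcal K-\mathcal H\|_F\le e_0:=7\sqrt{rJ}\,\varepsilon.$$
The hypothesis $\Lambda\varepsilon^2<1$ ensures that $8\sqrt r\,e_0\le\lambda$.

By (E1), $\|\widehat{\mathcal T}-\mathcal K\|_F\le J\varepsilon$. The theorem follows if $\|\mathcal H\|_F\le\sqrt r\,e_0$. We suppose otherwise and derive a contradiction.

*Step 3: an admissible split.* The matrices $\mathcal M_j(\mathcal K)$ and $\mathcal M_j(\mathcal H)$ have orthogonal row spaces and orthogonal column spaces. By Weyl's inequality, each singular value of $\mathcal M_j(\mathcal H)$ is at most $e_0$ or at least $\lambda-e_0$. Let $P_j\preceq Q_j$ project onto the left singular vectors of the second kind. Then $P$ is a split, and blocks now refer to $P$.

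The unfoldings of $\mathcal H$ have rank at most $r$. So $\|\mathcal H-\mathcal T^{[3]}\|_F\le3\sqrt r\,e_0$. Our supposition gives a singular value above $e_0$, and hence $\|\mathcal H\|_F\ge\lambda-e_0$. Thus $P$ is admissible.

Under the second coupling alternative, this already contradicts Lemma 3. Under the first, we bound the cost of $P$. Since every $P_j$ annihilates $\mathcal K$,
$$\|\mathcal T^{[1]}+\mathcal T^{[2]}\|_F\le\|\mathcal T-\mathcal K-\mathcal T^{[3]}\|_F\lesssim\varepsilon.\tag{4}$$

*Step 4: blocks with one hidden mode.* Fix one of the at most $r$ singular vectors $w$ that span the range of $P_3$. We claim that
$$|\mathcal T(u,v,w)|\lesssim\varepsilon^2+d^{-1/2}\tag{5}$$
for all $u\in\ker P_1$ and $v\in\ker P_2$ of norm at most one.

For such $u,v$, the vectors $\mathcal T(\cdot,v,w)$ and $\mathcal T(u,\cdot,w)$ have norm $\lesssim\varepsilon$ by (4). They lie in the column spaces of $U_1$ and $U_2$. Hence, for any vectors $u',v'$,
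$$|\mathcal T(u',v,w)|\lesssim\varepsilon\|U_1^\top u'\|,\qquad|\mathcal T(u,v',w)|\lesssim\varepsilon\|U_2^\top v'\|.\tag{6}$$

We have $\ker P_1=A_1\oplus\operatorname{range}(Q_1-P_1)$. A vector $u'$ of norm at most one in the second summand satisfies
$$\lambda\|U_1^\top u'\|\le\|u'^\top\mathcal M_1(\mathcal T)\|\le\|u'^\top\mathcal M_1(\mathcal H)\|+e_0\le2e_0.$$
The same holds in mode 2. By (6), these summands contribute $\lesssim\varepsilon^2$ to (5). It therefore suffices to prove (5) for $u\in B_1$ and $v\in B_2$.

Let $g=Q_3\mathcal Y(\bar u,\bar v,\cdot)$. By (3) and (E1), $\|g\|\le5\varepsilon$. Applying (3) to the normalization of $g$, if $g\neq0$, gives
$$(\lambda-e_0)|\langle g,w\rangle|\le\|g^\top\mathcal M_3(\mathcal H)\|=\|Q_1\mathcal T_{31}(g)Q_2\|_F\le20\sqrt r\,\varepsilon^2.$$
Since $Q_3w=w$, we have $\langle g,w\rangle=\mathcal Y(\bar u,\bar v,w)$. So (E2) gives $|\mathcal T(\bar u,\bar v,w)|\lesssim\varepsilon^2+d^{-1/2}$.

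To remove the clipping, put $u'=\bar u-u$ and $v'=\bar v-v$. Lemma 2 gives $\|U_1^\top u'\|,\|U_2^\top v'\|\le\varepsilon/2$. The terms $\mathcal T(u',v,w)$ and $\mathcal T(u,v',w)$ are $\lesssim\varepsilon^2$ by (6), and $|\mathcal T(u',v',w)|\le\varepsilon^2/4$. This proves (5).

*Step 5: conclusion.* Each matrix $\mathcal T_{31}(w)$ has rank at most $r$. So (5) and its versions for the other modes give $\|\mathcal T^{[1]}\|_F\lesssim\varepsilon^2+d^{-1/2}$. Together with (4), the cost of $P$ is at most $\Lambda(\varepsilon^2+d^{-1/2})<\psi$. This is a contradiction. ∎

### B.2 A Family of Copies

Both lower bounds use the following construction. If $\psi<1$, take a split attaining (2) and put $S_0=\{1,2,3\}$. If $\psi=1$, take the split $(0,I,0)$ and put $S_0=\{2\}$. In either case, for every $\eta\in[\sqrt\psi,1]$,
$$\|\mathcal T^{S_0}\|_F\ge\lambda_{\min}/2,\qquad\|\mathcal T^S\|_F\le\eta^{3-|S|}\quad(S\ne\emptyset).$$

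Let $q=3r$ and $p=\lfloor d/q\rfloor\ge d/(6r)$. Index $qp$ of the coordinates by pairs $(a,i)\in[q]\times[p]$. In the space $E_j$ of Appendix A, choose an orthonormal basis $(v_{j,a})_a$ of eigenvectors of $P_j$. For signs $z=(z_{j,i})\in\{\pm1\}^{3\times p}$, map
$$v_{j,a}\longmapsto\begin{cases}p^{-1/2}\sum_i z_{j,i}\,e_{(a,i)}&\text{if }P_jv_{j,a}=v_{j,a},\\[2pt] p^{-1/2}\sum_i e_{(a,i)}&\text{if }P_jv_{j,a}=0.\end{cases}$$

These maps are isometries, so they define a copy with tensor $\mathcal T_z$. Its side information does not depend on $z$. Its factor rows have norm at most $p^{-1/2}$, so it is 6-incoherent.

For a position $\omega=((a_j,i_j))_{j\le3}$, let $S(\omega)$ be the set of modes in which $v_{j,a_j}$ is hidden. Then
$$d^{3/2}[\mathcal T_z]_\omega=c_\omega\chi_\omega(z),\qquad\chi_\omega(z)=\prod_{j\in S(\omega)}z_{j,i_j},$$
where $c_\omega$ does not depend on $z$, and
$$|c_\omega|\le(6r)^{3/2}\eta^{3-|S(\omega)|}\quad\text{if }S(\omega)\ne\emptyset.\tag{7}$$
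At positions that involve an unused coordinate, set $c_\omega=0$ and $S(\omega)=\emptyset$.

For $\mathbf i=(i_1,i_2,i_3)\in[p]^3$, let $\mathcal X_{\mathbf i}$ be the corresponding $q\times q\times q$ subarray of a tensor $\mathcal X$. Let $\mathcal C$ be the array of coordinates of $\mathcal T^{S_0}$ in the chosen bases, padded with zeros. Define the linear functional $\ell_{\mathbf i}(\mathcal X)=p^{3/2}\langle\mathcal X_{\mathbf i},\mathcal C\rangle/\|\mathcal C\|_F^2$. Then $\ell_{\mathbf i}(\mathcal T_z)=\prod_{j\in S_0}z_{j,i_j}$. By Cauchy–Schwarz,
$$\frac1{p^3}\sum_{\mathbf i}\Big(\ell_{\mathbf i}(\mathcal X)-\prod_{j\in S_0}z_{j,i_j}\Big)^2\le\frac{4\|\mathcal X-\mathcal T_z\|_F^2}{\lambda_{\min}^2}.\tag{8}$$

### B.3 Proof of Theorem 2

Constants in this proof may depend on $r$. Set $\eta^2=\psi\vee d^{-1/2}$ and draw $z$ uniformly. Fix $\mathbf i$, and write $\chi_0=\prod_{j\in S_0}z_{j,i_j}$. By (8), it suffices to prove that $\mathbb E(f-\chi_0)^2\ge1/2$ for every scalar estimator $f$ of degree $D$.

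*Step 1: reduction to signs.* Write $\chi_i=\chi_{\omega_i}(z)$ and $c_i=c_{\omega_i}$. Condition on all positions and all magnitudes $|y_i|$. Their law does not depend on $z$, so $z$ remains uniform. Given also $z$, the signs $s_i=\operatorname{sgn}y_i$ are independent with means $\theta_i\chi_i$, where
$$\theta_i=\tanh(c_i|y_i|/\sigma^2).$$
Under this conditioning, $f$ is a polynomial of degree at most $D$ in the $s_i$.

*Step 2: a dual certificate.* For $\beta\subseteq[n]$, let $k_\beta$ be the joint cumulant of $\chi_0$ and $(\chi_i)_{i\in\beta}$. In particular, $k_\emptyset=0$. Superscripts below denote products over a set. Put
$$\phi_i=\frac{\theta_i(s_i-\theta_i\chi_i)}{1-\theta_i^2},\qquad g=\sum_{|\beta|\le D}k_\beta\phi^\beta.$$

Given $z$, the $\phi_i$ are independent and centered. They satisfy $\mathbb E[\phi_is_i\mid z]=\theta_i$ and $\mathbb E[\phi_i^2\mid z]=w_i:=\theta_i^2/(1-\theta_i^2)$. For $|\alpha|\le D$, the moment–cumulant recursion gives
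$$\mathbb E[gs^\alpha]=\theta^\alpha\sum_{\beta\subseteq\alpha}k_\beta\,\mathbb E\chi^{\alpha\setminus\beta}=\theta^\alpha\,\mathbb E[\chi_0\chi^\alpha]=\mathbb E[\chi_0s^\alpha].$$
Hence $\mathbb E[f\chi_0]=\mathbb E[fg]$. Still conditionally,
$$\mathbb E(f-\chi_0)^2\ge1-\mathbb Eg^2=1-\sum_{1\le|\beta|\le D}k_\beta^2w^\beta.\tag{9}$$

*Step 3: averaging.* Given the positions, the $w_i=\sinh^2(c_iy_i/\sigma^2)$ are independent. If $S(\omega_i)\ne\emptyset$, then (7) and $\sigma\ge1$ give
$$\mathbb E[w_i\mid\omega_i]=\tfrac14\big(e^{4c_i^2/\sigma^2}-1\big)\le C\sigma^{-2}\eta^{6-2|S(\omega_i)|}.$$

Fix $\beta$ with $|\beta|=t\ge1$, and condition on the sets $S(\omega_i)$ for $i\in\beta$. We may assume that they are nonempty, since otherwise $k_\beta=0$. The monomials $(\chi_i)_{i\in\beta}$ contain $L=\sum_{i\in\beta}|S(\omega_i)|\le3t$ occurrences of variables. The indices of these occurrences are independent and uniform in $[p]$.

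Reveal the occurrences in order. Call one a *repeat* if its variable has already appeared, either earlier in the list or in $\chi_0$. This has conditional probability at most $t/p$. A joint cumulant vanishes if its arguments split into two independent nonempty groups. Therefore $k_\beta\ne0$ has two consequences.

- Every variable occurs in at least two of the $t+1$ monomials. So there are at least $L/2$ repeats.
- The incidence graph of monomials and variables is connected. With $V$ non-repeats, it has $t+1+V+|S_0|$ vertices and $L+|S_0|$ edges. So there are $L-V\ge t$ repeats.

Let $h=\max\{t,\lceil L/2\rceil\}\le2t$. Since $d^{-1}\le\eta^4\le1$,
$$\mathbb P(k_\beta\ne0)\le2^L(t/p)^h\le(Ct^2)^td^{-t}\eta^{4(h-t)}\le(Ct^2)^td^{-t}\eta^{2L-4t}.$$
The partition formula for cumulants gives $|k_\beta|\le\sum_\pi(|\pi|-1)!\le(t+1)^t$. Also, the conditional mean of $w^\beta$ is at most $(C/\sigma^2)^t\eta^{6t-2L}$. Multiplying these bounds gives
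$$\mathbb E[k_\beta^2w^\beta]\le\Big(\frac{Ct^4\eta^2}{\sigma^2d}\Big)^t.$$

There are at most $(en/t)^t$ sets of size $t$. The expected sum in (9) is therefore at most
$$\sum_{t=1}^D\Big(\frac{CD^3n\eta^2}{\sigma^2d}\Big)^t\le\frac12,$$
provided that $c_r$ is small enough. ∎

### B.4 Proof of Theorem 3

Set $\eta=\sqrt{\psi\vee d^{-1}}$. We may assume that $\gamma<1/2$ and $n=\lfloor d^{1-\gamma}/\eta\rfloor$. Put $\beta=n\eta/p=O(d^{-\gamma})$.

We simulate observations of $\mathcal T_z$ from an XOR instance whose $N=3p$ variables are the pairs $(j,i)$. The circuit stores the $O(r^3)$ numbers that describe the family in Section B.2. As usual, real numbers are kept to polynomially many bits.

We generate a Poisson sample with rate $2n/d^3$ at each position, and give the estimator $n$ of its points, chosen and ordered at random. The simulation aborts if any high-probability event used below fails.

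*Step 1: most samples do not need $z$.* Suppose that $|S(\omega)|\in\{1,2\}$. By (7), the laws $N(\pm c_\omega,\sigma^2)$ have total variation distance $t_\omega\le|c_\omega|/\sigma\le\eta^{3-|S(\omega)|}$. They therefore share a mixture component of weight $1-t_\omega$.

Mark a sample at $\omega$ *active* with probability $t_\omega$. Inactive samples take their values from the shared component. Active ones take them from the remaining component, which depends on $\chi_\omega(z)$. Samples with $S(\omega)=\emptyset$ are generated directly, and those with $|S(\omega)|=3$ are always active.

View an active sample as an edge on the variables of $\chi_\omega$. The number of edges on a given set of $k$ variables is Poisson, with mean at most
$$2n\eta^{3-k}p^{-k}=2\beta\eta^{2-k}p^{1-k}.\tag{10}$$

*Step 2: freezing variables.* Start with $F=\emptyset$. While some edge has exactly one variable outside $F$, add that variable to $F$. Generate only the edges that this process inspects, namely those with at most one variable outside $F$.

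Let $h=\lceil\eta p\rceil\le2\eta p$. If $|F|\ge h$, then each of the first $h$ frozen variables has its own edge, which contains it and lies within those $h$ variables. By (10) and the Poisson factorial-moment formula,
$$\mathbb P(|F|\ge h)\le\binom{3p}{h}\Big(\sum_{k=1}^3h^{k-1}\,2\beta\eta^{2-k}p^{1-k}\Big)^h\le(42e\beta)^h=o(1).$$

The event $\{F=F_0\}$ depends only on edges with at most one variable outside $F_0$. Given $F$, the other edges therefore keep their original independent Poisson laws.

*Step 3: merging variables.* Generate the edges with exactly two variables outside $F$, and join those two variables. When $|F|<h$, (10) shows that pairs are joined independently, each with probability at most $6\beta/p$.

The resulting graph has $o(p)$ edges with probability $1-o(1)$. For $K=\lceil2/\gamma\rceil+1$, its expected number of trees on $K$ vertices is $O(p\beta^{K-1})=o(1)$. So all components have fewer than $K$ vertices with probability $1-o(1)$.

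For $v\notin F$, let $\pi(v)$ be the first variable in its component. Draw uniform signs $z^0$, which the simulation knows. In terms of the unknown XOR secret $x$, define
$$z_v=z^0_v\quad(v\in F),\qquad z_v=z_v^0\,x_{\pi(v)}\quad(v\notin F).$$
Then $z$ is uniform and independent of all positions and marks.

Every edge generated so far has either no variable outside $F$, or two that lie in the same component. For these edges $\chi_\omega(z)=\chi_\omega(z^0)$, so their values can be generated exactly.

*Step 4: the remaining samples.* Each remaining position has three variables $v_1,v_2,v_3$ outside $F$. Associate it with the triple $(\pi(v_1),\pi(v_2),\pi(v_3))$. Each triple has at most $M=(qK)^3$ associated positions. Place them in $M$ slots, leaving any other slots empty.

Take a Poisson number of XOR samples, with mean $2nMN^3/d^3=O(n)$. Send each to a uniform slot of its triple, and discard it if that slot is empty. This produces the required Poisson process of positions.

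At a position $\omega$, the XOR label times $\chi_\omega(z^0)$ is a sign with mean $\theta_0\chi_\omega(z)$. We convert it to a Gaussian, in the spirit of [16]. Draw $Y$ from the law of $|N(c_\omega,\sigma^2)|$. Multiply the sign by $Y$ and by a fresh sign of mean $\theta_0^{-1}\tanh(c_\omega Y/\sigma^2)$.

For large $C_1$, (7) and the Gaussian tail bound show that all these means lie in $[-1,1]$ with probability $1-o(1)$. Apart from this failure event, the results have law $N(c_\omega\chi_\omega(z),\sigma^2)$. Thus the joint law of $z$ and the simulated sample is within $o(1)$ in total variation of model (1) for $\mathcal T_z$.

*Step 5: the test.* Suppose that an estimator as in the theorem exists. By (8), with probability at least $2/3-o(1)$,
$$\operatorname{sgn}\ell_{\mathbf i}(\widehat{\mathcal T})=z_{1,i_1}z_{2,i_2}z_{3,i_3}$$
for at least $15/16$ of the triples $\mathbf i$. All but $o(p)$ variables are unfrozen and isolated. Multiplying by the corresponding entries of $z^0$ therefore predicts $x_{1,i_1}x_{2,i_2}x_{3,i_3}$ correctly on a fraction $15/16-o(1)$ of the triples.

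Take $N$ fresh XOR samples and keep those of the form $((1,i_1),(2,i_2),(3,i_3))$. Accept if the empirical correlation of their labels with the predictions exceeds $\theta_0/2$. The test accepts with probability at least $2/3-o(1)$ in the planted model, and with probability $o(1)$ in the null model. It uses $O(n+N)\le N^{3/2-\gamma/2}$ samples, which contradicts Assumption 2. ∎

## C Technical Lemmas

Throughout, Assumption 1 holds and the instance is $\mu$-incoherent. We write $\mathcal Z=\mathcal Y-\mathcal T$ for a batch of size $m$.

**Lemma 1.** Let $X_\omega$ be fixed matrices with at most $d^2$ rows and columns. Suppose that $\|X_\omega\|\le R$, and that $\|\sum_\omega X_\omega X_\omega^\top\|$ and $\|\sum_\omega X_\omega^\top X_\omega\|$ are at most $\nu^2$. With probability at least $1-d^{-20}$,
$$\Big\|\sum_\omega\mathcal Z_\omega X_\omega\Big\|\le Cb\Big(\nu\sqrt{\frac{\log d}m}+\frac{Rd^{3/2}\log d}m\Big).$$

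*Proof.* We use the subexponential matrix Bernstein inequality [17, Theorem 6.2]. Let $W_1,\dots,W_m$ be independent centered symmetric matrices of dimension $d'$, with $\mathbb EW_i^k\preceq\frac{k!}2R_0^{k-2}\frac{\nu_0^2}mI$ for all $k\ge2$. The inequality states that
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iW_i\Big)\ge t\Big)\le d'\exp\Big(-\frac{t^2}{2\nu_0^2+2R_0t}\Big).$$
Its proof bounds the expected trace exponential. By symmetrization of this convex function, the moment condition may be checked on the uncentered summands times independent signs, at the cost of replacing $t$ by $t/2$.

Incoherence gives $d^{3/2}|\mathcal T_\omega|\le(\mu r)^{3/2}$. Hence $\mathbb E[|y_i|^k\mid\omega_i]\le k!(Cb)^k$. The symmetrized Hermitian dilations of $m^{-1}d^{3/2}y_iX_{\omega_i}$ thus satisfy the condition with $R_0=CbRd^{3/2}/m$ and $\nu_0^2=Cb^2\nu^2/m$. ∎

**Lemma 2.** Let $m\ge C_0b^2\varepsilon^{-2}d\log d$ with $C_0$ large, and let $u,v,w$ be fixed unit vectors. Then $\|U_j^\top(u-\bar u)\|\le\varepsilon/2$ for each $j$. Moreover, each of the following holds with probability at least $1-d^{-20}$, for any ordering of the modes:
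$$\|\mathcal Y_{jk}(\bar u)-\mathcal T_{jk}(u)\|\le\varepsilon,\qquad|\mathcal Z(\bar u,\bar v,w)|\le d^{-1/2}.$$

*Proof.* We have $\|u-\bar u\|_1\le\sum_{|u_i|>\tau}|u_i|\le1/\tau$. Incoherence gives the first claim, and hence $\|\mathcal T_{jk}(u-\bar u)\|\le\varepsilon/2$.

Apply Lemma 1 to $\mathcal Z_{jk}(\bar u)$ with $R=\tau$ and $\nu=\sqrt d$. The bound is
$$C\varepsilon\big(C_0^{-1/2}+\sqrt{\mu r}/(C_0b)\big)\le\varepsilon/2.$$
Apply it to $\mathcal Z(\bar u,\bar v,w)$ with $R=\tau^2$ and $\nu=1$. The bound is
$$Cd^{-1/2}\big(\varepsilon C_0^{-1/2}+\mu r/(C_0b)\big)\le d^{-1/2}.\qquad∎$$

**Lemma 3.** Let $m\ge C_0r^2\kappa^4b^2d^{3/2}\log d$ with $C_0$ large. With probability at least $1-d^{-17}$, the projection $Q_1$ satisfies $\|Q_1\mathcal M_1(\mathcal T)\|_F<\lambda_{\min}/2$ in every round of Algorithm 1.

*Proof.* Put $t=b^2d^{3/2}\log d/m\le1$. The bound of Lemma 1 is then at most $C(\nu d^{-3/4}\sqrt t+Rt)$. Let $M=\mathcal M_1(\mathcal T)$, and let $Z,Z'$ be the unfolded errors of the two batches in step 1.

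Lemma 1 with $(R,\nu)=(1,d)$ gives $\|Z\|\le Cd^{1/4}$. With $(R,\nu)=(1,\sqrt d)$, it bounds each column of $Z$ by $C$. So both $M$ and $M+Z$ have norm at most $Cd^{1/4}$ and columns of norm at most $C$.

Let $X$ be a fixed matrix with these two properties. Apply Lemma 1 to the matrices $e_iX_{:,c}^\top$, for which $R\le C$ and $\nu\le\sqrt d\,\|X\|\le Cd^{3/4}$. This gives $\|ZX^\top\|\le C\sqrt t$, and likewise for $Z'$. Since $Z'$ is independent of $Z$,
$$\|G-MM^\top\|\le\|ZM^\top\|+\|(M+Z)Z'^\top\|\le C\sqrt t.$$

The projection $Q_1$ annihilates the top $r$ left singular vectors of $G$, and $MM^\top$ has rank at most $r$. So $\|Q_1G\|\le C\sqrt t$. Therefore
$$\|Q_1M\|_F^2\le r\|Q_1MM^\top Q_1\|\le2Cr\sqrt t<\lambda_{\min}^2/4.\qquad∎$$
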